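# Spectral Series on Images with Edges: The Intrinsic Dimension Enters Only Through a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral series estimators expand a density ratio in the eigenfunctions of a Gaussian kernel. They have been applied to images and analyzed under the hypothesis that the eigenvalues follow a power law. Here we determine that power law. For a nondegenerate $d$-parameter family of images with sharp edges on a $k$-dimensional domain, with $d\ge k\ge2$, we prove that at every bandwidth
$$\lambda_j\asymp\big(j^{-1}(\log j)^{\lfloor d/k\rfloor-1}\big)^{1+1/k}.$$
For planar images the exponent is therefore $3/2$, however many parameters the scene has. Bounds based on the intrinsic dimension give only $1+1/d$. We extend the result to pixelated images and to Matérn kernels, whose exponent depends on $d$ only when their smoothness is below $d/k$. We then obtain the minimax rate for density ratios in the kernel's Hilbert space, which is $n^{-3/5}$ for straight edges and for rigid motions of a planar shape. Finally, we show that already for straight edges the eigenfunctions are not ordered like a Fourier basis.

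## 1 INTRODUCTION

Many inference problems in the sciences involve images generated from a few parameters, such as the orientation and ellipticity of a galaxy. For such data, Izbicki, Lee and Schafer (2014) proposed estimating density ratios and likelihood functions by a series in the eigenfunctions of a Gaussian kernel. Their examples include binary edges and a rotated and translated picture. They describe the eigenfunctions as a Fourier-like basis on the data manifold. To illustrate their error bound they suppose that $\lambda_j\asymp j^{-2\alpha}$, with an unspecified exponent that they expect to vary with the bandwidth. We ask what $\alpha$ is for images with edges.

Existing theory suggests an answer. Moving an edge by $\delta$ changes the squared distance between images by about $\delta$, so these manifolds are not differentiable (Donoho and Grimes, 2005; Wakin et al., 2005). As a function of the parameters $z\in\mathbb R^d$, the Gaussian kernel has a kink like that of $e^{-|z-z'|}$. Covering arguments then give $\lambda_j=O(j^{-1-1/d})$ (Kühn, 1987; Takhanov, 2026), and $e^{-|z-z'|}$ attains this order. A standard explanation of scaling laws takes bounds of this type to be sharp (Bahri et al., 2021), although Takhanov (2026) reports faster decay in experiments on fractals.

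A second line of work starts from the covariance of the data. For Gaussian data with a power-law covariance, polynomial kernels and features inherit the exponent up to logarithms (Wortsman and Loureiro, 2025; Paquette, Xiao and Zhu, 2026). These results use the independence of the principal components. They do not apply to an image manifold, where all components are functions of $d$ variables.

Here we find the order of $\lambda_j$ up to constants. The covering bound turns out to be too large by a power of $j$ whenever $d$ exceeds the dimension $k$ of the image domain. The exponent is $1+1/k$, and $d$ determines only a power of $\log j$, which rises by one for every $k$ additional parameters. To our knowledge, matching bounds for nonlinear kernels on these manifolds were not previously available.

Our tools are classical. The upper bound combines hyperbolic crosses (Dũng, Temlyakov and Ullrich, 2018) with piecewise polynomial approximation in the manner of Birman and Solomyak (1967). The lower bound uses the decay of the Fourier transform of a set with a curved boundary (Herz, 1962). The main new step is a scale invariance of image manifolds, which allows us to truncate the kernel's power series at degree $\lfloor d/k\rfloor$ at every scale.

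Section 2 gives the model and the main theorem, and applies it to planar shapes. Section 3 treats rougher kernels and finite resolution. Section 4 derives the consequences for the spectral series estimator. All proofs are in the Supplementary Material.

## 2 SPECTRUM OF THE GAUSSIAN KERNEL ON IMAGES

An image is a function $x\in L^2(U)$ on $U=[0,1]^k$. We consider a family $x_z$ indexed by $z\in\mathcal Z=[0,1]^d$, where $d\ge k\ge2$. Let $Z$ be a random parameter and let $G$ be the distribution of $x_Z$. The Gaussian kernel and its operator on $L^2(G)$ are
$$K_\epsilon(x,x')=\exp\big(-\|x-x'\|^2/4\epsilon\big),\qquad \mathbf Kf(x)=\int K_\epsilon(x,x')f(x')\,dG(x').$$
We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues, $\psi_j$ for orthonormal eigenfunctions, and $\mathcal H$ for the reproducing kernel Hilbert space (RKHS). Throughout,
$$m=\lfloor d/k\rfloor,\qquad \Lambda(j)=\left(\frac{\log^{m-1}(ej)}{j}\right)^{1+1/k}.$$
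Unless stated otherwise, constants may depend on the family, the law of $Z$ and the kernel.

**Assumption 1.** There are finitely many $C^\infty$ functions $\varphi_i$ and $w_\sigma$ on $\mathbb R^k\times\mathbb R^d$ such that
$$x_z(u)=w_{\sigma(u,z)}(u,z),\qquad \sigma(u,z)=\big(\mathbb I(\varphi_i(u,z)>0)\big)_i .$$
At each point of $U\times\mathcal Z$, the gradients $\nabla_u\varphi_i$ of the functions that vanish there are linearly independent.

Assumption 1 says that the images are piecewise smooth and that their edges meet transversally. It allows shading, corners and occlusion.

**Assumption 2.** The law of $Z$ dominates a positive multiple of Lebesgue measure near an interior point $z_0$ of $\mathcal Z$. There are interior points $u_1,\dots,u_m$ of $U$ such that, near $(u_i,z_0)$ and in orthonormal coordinates $u=(s,t)\in\mathbb R^{k-1}\times\mathbb R$ centered at $u_i$,
$$x_z(u)=v_i(u,z)+w_i(u,z)\,\mathbb I\big(t<h_i(s,z)\big).\tag{1}$$
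Here $v_i,w_i,h_i$ are $C^\infty$, $h_i(0,z_0)=0$ and $w_i(0,z_0)\neq0$. Moreover, the map
$$z\mapsto\big(h_i(0,z),\nabla_sh_i(0,z)\big)_{i\le m}\in\mathbb R^{mk}$$
has rank $mk$ at $z_0$.

It takes $k$ numbers to shift and tilt an edge at one point. Assumption 2 says that the $d$ parameters can do this independently at $m$ points, the largest number possible. Some such condition is needed. A horizontal edge that only moves up and down gives the kernel $e^{-c|z_1-z_1'|}$, whose eigenvalues are of order $j^{-2}$.

**Theorem 1.** *Fix $\epsilon>0$. Under Assumption 1, $\lambda_j\le C\Lambda(j)$ for all $j$. Under Assumptions 1 and 2,*
$$\lambda_j\asymp\Lambda(j).$$

The mechanism is as follows. As a function of $z$, the value $x_z(u)$ jumps across a hypersurface. At a given $z$, the normals to these hypersurfaces form a cone of dimension at most $k$, because $u$ must lie on an edge. A product of $r$ such values reaches a cone of dimension at most $rk$. Each factor after the first contributes one logarithm, as long as $rk\le d$.

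### 2.1 Application: Planar Shapes

In the plane, one analytic arc that responds to all the parameters is enough.

**Corollary 1.** *Let $k=2$, let Assumption 1 hold, and let $Z$ have a density bounded below near an interior point $z_0$. Suppose that some edge has the form (1), and that the $d$ functions $s\mapsto\partial_{z_a}h(s,z_0)$ are real analytic and linearly independent. Then Assumption 2 holds, and for $j\ge2$*
$$\lambda_j\asymp j^{-3/2}(\log j)^{\frac32(\lfloor d/2\rfloor-1)}.$$

| Family | $d$ | Covering bound | Order of $\lambda_j$ |
|---|---|---|---|
| Straight edges | 2 | $j^{-3/2}$ | $j^{-3/2}$ |
| Rigid motions of a noncircular analytic shape | 3 | $j^{-4/3}$ | $j^{-3/2}$ |
| Ellipses | 5 | $j^{-6/5}$ | $j^{-3/2}\log^{3/2}j$ |
| Edges that are graphs of polynomials of degree at most 9 | 10 | $j^{-11/10}$ | $j^{-3/2}\log^{6}j$ |

In the first two rows, the power law supposed by Izbicki et al. (2014) holds with $\alpha=3/4$ at every bandwidth.

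## 3 EXTENSION: ROUGHER KERNELS AND FINITE RESOLUTION

**Matérn Kernels.** The Matérn kernel of smoothness $\nu>0$ is the mixture
$$K^{(\nu)}=\int_0^\infty K_\epsilon\,d\mu(\epsilon),\qquad d\mu(\epsilon)=\Gamma(\nu)^{-1}\epsilon^{\nu-1}e^{-\epsilon}\,d\epsilon .$$
The case $\nu=1/2$ is the Laplace kernel $e^{-\|x-x'\|}$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $\|x_z-x_{z'}\|^2\ge c|z-z'|$ for $z,z'$ near $z_0$. The eigenvalues of $K^{(\nu)}$ satisfy*
$$\lambda_j\asymp\begin{cases}j^{-1-\nu/d}&\text{if }\nu<d/k,\\ \Lambda(j)&\text{if }\nu>d/k.\end{cases}$$

The extra hypothesis holds in Corollary 1, because there $\|x_z-x_{z'}\|^2\ge c\int|h(s,z)-h(s,z')|\,ds$ near $z_0$. Thus a sufficiently rough kernel sees the intrinsic dimension, while a smooth kernel sees the dimension of the image domain.

**Pixelated Images.** With finitely many pixels, the eigenvalues of the Gaussian kernel eventually decay faster than any power (Belkin, 2018). The law of Theorem 1 nevertheless holds up to an index proportional to the number of pixels. Let $\Pi$ average an image over a grid of $D$ equal cubes, and let $\lambda^D_j$ be the eigenvalues of $K_\epsilon$ for the images $\Pi x_Z$.

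**Theorem 3.** *Under Assumptions 1 and 2, there are $c,C>0$ independent of $D$ such that $\lambda_j^D\le C\Lambda(j)$ for all $j$, and $\lambda_j^D\ge c\Lambda(j)$ for $j\le cD$.*

## 4 THEORY FOR THE SPECTRAL SERIES ESTIMATOR

We observe independent i.i.d. samples $x^G_1,\dots,x^G_n$ from $G$ and $x^F_1,\dots,x^F_n$ from a distribution $F\ll G$. The target is $\beta=dF/dG$, and the loss is $\int(\widehat\beta-\beta)^2dG$. Let $\widehat\ell_j$ and $\widetilde\psi_j$ be the decreasing eigenvalues and the unit eigenvectors of the Gram matrix $[K_\epsilon(x^G_a,x^G_b)]$. The estimator of Izbicki et al. (2014) is
$$\widehat\beta=\Big(\sum_{j\le J}\widehat\beta_j\widehat\psi_j\Big)_+,\qquad \widehat\psi_j=\frac{\sqrt n}{\widehat\ell_j}\sum_{a}\widetilde\psi_j(a)K_\epsilon(\cdot,x_a^G),\qquad\widehat\beta_j=\frac1n\sum_a\widehat\psi_j(x^F_a).$$
We keep their smoothness assumption and make no assumption on eigengaps.

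**Assumption 3.** $\|\beta\|_{\mathcal H}\le B$.

**Theorem 4.** *Let*
$$r_n=\left(\frac{\log^{m-1}n}{n}\right)^{\frac{k+1}{2k+1}},\qquad J=\#\{j:\widehat\ell_j\ge nr_n\}.$$

*(a) Under Assumption 1, the loss of $\widehat\beta$ is $O_P(r_n)$, uniformly over ratios satisfying Assumption 3.*

*(b) Under Assumptions 1 and 2, if $B$ and $n$ are large enough, every estimator has loss at least $cr_n$ with probability at least $1/2$ for some ratio satisfying Assumption 3. This holds even if $G$ is known.*

For rigid motions in the plane, $r_n=n^{-3/5}$. With $\alpha=3/4$, the bound of Izbicki et al. (2014) gives $n^{-1/6}$, provided that the eigengaps are regular. Gap-free analyses of spectral methods are now standard (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018; for density ratios, Nguyen, Zellinger and Pereverzyev, 2024), and our proof follows them. With the covering bound they give $n^{-(d+1)/(2d+1)}$, here $n^{-4/7}$. Both the improvement and its optimality come from Theorem 1.

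It remains to see what Assumption 3 means in terms of the parameters. We examine polynomial edges in the unit square,
$$x_z(s,t)=\mathbb I\big(t<h(s,z)\big),\qquad h(s,z)=\frac12+\frac1{4d}\sum_{a=1}^dz_as^{a-1},\tag{2}$$
with $Z$ uniform. We identify functions of $x_z$ with functions of $z$.

**Theorem 5.** *Consider the family (2).*

*(a) The Sobolev space $H^d(\mathcal Z)$ embeds continuously in $\mathcal H$.*

*(b) Let $f_R(z)=\zeta(z)\cos(Rz_d)$, where $0\ne\zeta\in C_c^\infty((0,1)^d)$. As $R\to\infty$, the smallest $J$ with $\sum_{j\le J}\langle f_R,\psi_j\rangle^2\ge\frac12\|f_R\|_{L^2(G)}^2$ satisfies*
$$J\asymp R^{4d/3}(\log R)^{m-1}.$$

By (a), finitely many derivatives suffice for Assumption 3. In finite dimensions, by contrast, the Gaussian RKHS contains only analytic functions.

Part (b) shows that the eigenfunctions are not ordered by frequency. A Fourier basis reaches frequency $R$ after about $R^d$ terms. For straight edges, the eigenbasis needs $R^{8/3}$ terms instead of $R^2$. In family (2) the kernel is the characteristic function of a multivariate Cauchy law, so this anisotropy is related to the direction-dependent tails of stable densities (Watanabe, 2007).

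## 5 CONCLUSION

On images with edges, the image domain sets the eigenvalue exponent of the Gaussian kernel, and the number of parameters sets a power of the logarithm. This determines the minimax rate over RKHS balls, which the spectral series estimator attains. We have not treated leading constants, the critical case $\nu=d/k$, tangent edges or pixel noise.

## References

Bahri, Y., Dyer, E., Kaplan, J., Lee, J. and Sharma, U. (2021). Explaining neural scaling laws. arXiv:2102.06701.

Belkin, M. (2018). Approximation beats concentration? An approximation view on inference with smooth radial kernels. *COLT*.

Birman, M. S. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73.

Blanchard, G. and Mücke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.* 18.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.

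Donoho, D. L. and Grimes, C. (2005). Image manifolds which are isometric to Euclidean space. *J. Math. Imaging Vision* 23.

Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation*. Birkhäuser.

Herz, C. S. (1962). Fourier transforms related to convex sets. *Ann. of Math.* 75.

Hörmander, L. (1983, 1985). *The Analysis of Linear Partial Differential Operators*, I and III. Springer.

Izbicki, R., Lee, A. B. and Schafer, C. M. (2014). High-dimensional density ratio estimation with extensions to approximate likelihood computation. *AISTATS*.

Kühn, T. (1987). Eigenvalues of integral operators generated by positive definite Hölder continuous kernels on metric compacta. *Indag. Math.* 49.

Nguyen, D. H., Zellinger, W. and Pereverzyev, S. (2024). On regularized Radon–Nikodym differentiation. *JMLR* 25.

Paquette, E., Xiao, K. L. and Zhu, Y. (2026). Power-law spectrum of the random feature model. arXiv:2603.14578.

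Takhanov, R. (2026). On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139.

Wakin, M. B., Donoho, D. L., Choi, H. and Baraniuk, R. G. (2005). The multiscale structure of non-differentiable image manifolds. *Proc. SPIE* 5914.

Watanabe, T. (2007). Asymptotic estimates of multi-dimensional stable densities and their applications. *Trans. Amer. Math. Soc.* 359.

Wortsman, A. and Loureiro, B. (2025). Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780.

## Supplementary Material

### Preliminaries

We let kernel operators act on functions of $Z$, which does not change their nonzero eigenvalues. Put $T_J(K)=\sum_{j>J}\lambda_j$. Let $\Phi$ be any feature map of $K$, and let $\mathcal F$ be a finite-dimensional space of functions of $Z$, with orthogonal projection $P_{\mathcal F}$. Define
$$\mathcal R(K,\mathcal F)=\operatorname{tr}\big((I-P_{\mathcal F})\mathbf K\big)=\min_A\mathbb E\|\Phi(x_Z)-A(Z)\|^2,\tag{3}$$
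where $A$ ranges over vector-valued functions with all coordinates in $\mathcal F$. This quantity is linear in $K$ and decreases as $\mathcal F$ grows. By Ky Fan's principle,
$$T_J(K)=\min_{\dim\mathcal F\le J}\mathcal R(K,\mathcal F).$$

For $y\in L^2(U)$ put
$$E_\gamma(y)=\bigoplus_{q\ge0}(\gamma^q/q!)^{1/2}\,y^{\otimes q}.$$
Then $e^{-\gamma\|y\|^2/2}E_\gamma(y)$ is a feature map of $e^{-\gamma\|y-y'\|^2/2}$. In particular, for $g\in L^2(U^r)$,
$$f(x)=e^{-\|x\|^2/4\epsilon}\int_{U^r} g\,x^{\otimes r}\quad\text{satisfies}\quad\|f\|^2_{\mathcal H}\le r!\,(2\epsilon)^r\|g\|^2.\tag{4}$$

For integers $L\ge0$ we write
$$N_L=2^{kL}(L+1)^{m-1},\qquad\eta_L=2^{-L}(L+1)^{m-1}.$$
Note that $\Lambda(N_L)\asymp2^{-(k+1)L}$ and $N_L\Lambda(N_L)\asymp\eta_L$.

**Lemma 1.** *Let $\theta(J)=J^{-a}\log^b(eJ)$, with $a>0$ and $b\ge0$. Suppose that $\lambda_1\le1$ and $T_J\le C\theta(J)$ for all $J\ge1$. Then $\lambda_J\le C'\theta(J)/J$. Moreover, $\lambda_J\ge c'\theta(J)/J$ at every $J$ for which $T_J\ge c\theta(J)$.*

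*Proof.* The first claim follows from $J\lambda_{2J}\le T_J$. For the second, note that $\theta(MJ)\le\theta(M)\theta(J)$, and fix an integer $M$ with $C\theta(M)\le c/2$. Then $MJ\lambda_J\ge T_J-T_{MJ}\ge c\theta(J)/2$. ∎

### Upper Bound on the Eigenvalues

By Assumption 1, the implicit function theorem and compactness, for every set $S$ of indices,
$$\big|\{u\in U:|\varphi_i(u,z)|\le t\text{ for all }i\in S\}\big|\le Ct^{|S|}\qquad(t>0,\ z\in\mathcal Z).\tag{5}$$

For a dyadic cube $Q\subset\mathcal Z$ with side $\delta$ and center $z_Q$, put
$$y_{Q,z}=\delta^{-1/2}(x_z-x_{z_Q}).$$
The next lemma is the scale invariance mentioned in the introduction.

**Lemma 2.** *For each $Q$ there are subspaces $\{0\}=V_0\subset V_1\subset\cdots$ of $L^2(U)$ such that*
$$\dim V_l\le C2^{kl},\qquad\sup_{z\in Q}\operatorname{dist}(y_{Q,z},V_l)^2\le C2^{-l},$$
*where $C$ does not depend on $Q$.*

*Proof.* Choose an integer $C_0$, independent of $Q$, with $|\varphi_i(u,z)-\varphi_i(u,z_Q)|<C_0\delta$ for $z\in Q$. By (5), $\sigma(\cdot,z)$ and $\sigma(\cdot,z_Q)$ differ on a set of measure at most $C\delta$. Off that set $|x_z-x_{z_Q}|\le C\delta$. This settles $l=0$.

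For $l\ge1$, cut the real line at the points $a\delta2^{-l}$, where $a\in\mathbb Z$ and $|a|\le C_02^l$. Assign each cut point to the interval on its left. Put two points of $U$ in the same *cell* if they lie in the same grid cube of side $2^{-l}$ and, for each $i$, their values of $\varphi_i(\cdot,z_Q)$ lie in the same interval. Let $V_l$ consist of the functions that are constant on cells. These spaces are nested, and $\sigma(\cdot,z_Q)$ is constant on each cell.

*Dimension.* Given a grid cube, let $S$ be the set of $i$ for which it meets $\{|\varphi_i(\cdot,z_Q)|\le C_0\delta\}$. On the cube, $\varphi_i(\cdot,z_Q)$ visits one interval if $i\notin S$, and at most $C\min(\delta^{-1},2^l)$ intervals if $i\in S$. By (5), at most $C2^{kl}(\delta+2^{-l})^{|S|}$ grid cubes have a given $S$. Since
$$(\delta+2^{-l})\min(\delta^{-1},2^l)\le2,$$
there are at most $C2^{kl}$ cells.

*Error.* Fix $z\in Q$. Suppose that $\mathbb I(\varphi_i(\cdot,z)>0)$ is not constant on some cell. By the choice of $C_0$, the $i$th interval of that cell is bounded, so it has length $\delta2^{-l}$. Also, $\varphi_i(\cdot,z)-\varphi_i(\cdot,z_Q)$ has Lipschitz constant at most $C\delta$. Hence $\varphi_i(\cdot,z)$ oscillates by at most $C\delta2^{-l}$ on the cell, and the cell lies in $\{|\varphi_i(\cdot,z)|\le C\delta2^{-l}\}$. By (5), such cells have total measure at most $C\delta2^{-l}$.

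On every other cell, $\sigma(\cdot,z)$ is constant. If it equals $\sigma(\cdot,z_Q)$, then $x_z-x_{z_Q}$ oscillates there by at most $C\delta2^{-l}$. If not, the oscillation is at most $C2^{-l}$, and these cells have total measure at most $C\delta$. Therefore
$$\operatorname{dist}(x_z-x_{z_Q},V_l)^2\le C\big(\delta2^{-l}+\delta^24^{-l}+\delta4^{-l}\big)\le C\delta2^{-l}.\qquad∎$$

**Lemma 3.** *For each $Q$, $L\ge0$ and $0\le r\le m$, there is a subspace $W_{Q,r,L}\subset L^2(U)^{\otimes r}$ of dimension at most $CN_L$ such that*
$$\sup_{z\in Q}\operatorname{dist}(y_{Q,z}^{\otimes r},W_{Q,r,L})^2\le C\eta_L.$$

*Proof.* For $r=0$ take $\mathbb R$. Otherwise let $V'_l=V_{l+1}\ominus V_l$. This space has dimension at most $C2^{kl}$, and the component of $y_{Q,z}$ in it has squared norm at most $C2^{-l}$. Take the sum of the spaces $V'_{l_1}\otimes\cdots\otimes V'_{l_r}$ with $l_1+\dots+l_r\le L$. Its dimension is at most $C\sum_{q\le L}(q+1)^{r-1}2^{kq}$. By orthogonality, the squared error is at most $C\sum_{q>L}(q+1)^{r-1}2^{-q}$. ∎

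**Lemma 4.** *For integers $p,L\ge0$ there is a space $\mathcal F_{p,L}$ of dimension at most $C2^{dp}N_L$ such that*
$$\mathcal R(K_\epsilon,\mathcal F_{p,L})\le C\eta_L\quad\text{for all }\epsilon\ge2^{-p-1}.$$
*The constant does not depend on $p$, $L$ or $\epsilon$.*

*Proof.* We construct a space of dimension at most $CN_L$ on each dyadic cube $Q_0$ of side $2^{-p}$, and take the direct sum. The residual (3) then splits over the cubes, so we may use a different feature map on each.

On $Q_0$, write $y=y_{Q_0,z}$ and $\gamma=2^{-p}/(2\epsilon)\le1$. A feature map of $K_\epsilon$ on $Q_0$ is $e^{-\gamma\|y\|^2/2}E_\gamma(y)$. We approximate it uniformly to within $C\eta_L^{1/2}$.

*Step 1: a telescoping sum.* Let $Q_0\supset Q_1\supset\cdots$ be the successive dyadic cubes containing $z$, and let $b_i$ be the value of $y$ at the center of $Q_i$. Then $y-b_i=2^{-i/2}y_{Q_i,z}$. By Lemma 2,
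$$\|b_i\|\le C,\qquad\|y-b_i\|\le C2^{-i/2},\qquad\|b_i-b_{i-1}\|\le C2^{-i/2}.$$
In $E_\gamma(y)$, expand each $y^{\otimes q}$ into words in the two letters $b_i$ and $y-b_i$. Let $P_i(z)$ keep the words with at most $m$ letters $y-b_i$, and put $P_{-1}=0$. Since $\sum_qC^q/\sqrt{q!}<\infty$,
$$\|E_\gamma(y)-P_i(z)\|\le C2^{-i(m+1)/2}.\tag{6}$$

For $i\ge1$, expand instead in the three letters $b_{i-1}$, $b_i-b_{i-1}$ and $y-b_i$. The difference $P_i-P_{i-1}$ consists of the words with $r\le m$ letters $y-b_i$ and at least $m+1-r$ letters $b_i-b_{i-1}$. Each such word is obtained from $2^{-ir/2}y_{Q_i,z}^{\otimes r}$ by inserting vectors that depend only on $Q_i$ into fixed positions. This insertion is a linear map whose norm is the product of the norms of those vectors. Summing over words gives
$$P_i(z)-P_{i-1}(z)=\sum_{r=0}^mS_{Q_i,r}\,y_{Q_i,z}^{\otimes r},\qquad\|S_{Q_i,r}\|\le C2^{-i(m+1)/2},\tag{7}$$
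for linear maps $S_{Q_i,r}$ on $L^2(U)^{\otimes r}$. Formula (7) also holds for $i=0$, where $b_0=0$.

*Step 2: allocating dimensions.* Because $m+1>d/k$, we can fix $\kappa$ with $d/k<\kappa<m+1$. For $0\le i\le L/\kappa$ put $L_i=\lfloor L-\kappa i\rfloor$. In (7), replace $y_{Q_i,z}^{\otimes r}$ by its projection on $W_{Q_i,r,L_i}$, and sum over these $i$.

The resulting approximation of $E_\gamma(y)$ has all its coordinates in a space $\mathcal G_L$ that does not depend on $\gamma$. This space is spanned by the functions $\mathbb I(z\in Q)\langle w,y_{Q,z}^{\otimes r}\rangle$, where $Q$ is one of the $2^{di}$ subcubes of generation $i$ and $w\in W_{Q,r,L_i}$. Thus
$$\dim\mathcal G_L\le C\sum_i2^{di}N_{L_i}\le CN_L\sum_i2^{(d-k\kappa)i}\le CN_L .$$
By (6), (7) and Lemma 3, the error is at most
$$C2^{-L(m+1)/(2\kappa)}+C\eta_L^{1/2}\sum_i2^{-i(m+1-\kappa)/2}\le C\eta_L^{1/2}.$$

*Step 3: the scalar factor.* Write
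$$e^{-\gamma\|y\|^2/2}E_\gamma(y)=\sum_{q\ge0}\frac{(-\gamma/2)^q}{q!}\|y\|^{2q}E_\gamma(y).$$
In term $q\le L$ use the approximation of Step 2 at level $L-q$, and drop the remaining terms. The coordinates lie in $\sum_{q\le L}\|y\|^{2q}\mathcal G_{L-q}$, which has dimension at most $CN_L$. Since $\eta_{L-q}\le2^q\eta_L$, the error is at most
$$C\eta_L^{1/2}\sum_{q\le L}C^q/q!+C\sum_{q>L}C^q/q!\le C\eta_L^{1/2}.\qquad∎$$

For fixed $\epsilon$, choose $p$ with $2^{-p-1}\le\epsilon$. Lemma 4 gives
$$T_J(K_\epsilon)\le CJ\Lambda(J).\tag{8}$$
The upper bound in Theorem 1 now follows from Lemma 1.

### Lower Bound on the Eigenvalues

We use three standard facts (Hörmander, Vol. I, Section 7.7, and Vol. III, Appendix C.6). In the first two, $\tau\ge1$, and $a$ ranges over a bounded subset of $C^\infty$ with supports in a fixed compact set.

1. If real phases $\phi$ are bounded in $C^\infty$ and $|\nabla\phi|\ge c$ on that compact set, then $|\int e^{\mathrm i\tau\phi}a|\le C_q\tau^{-q}$ for every $q$.
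2. We have $\int_{\mathbb R^{k-1}}e^{\mathrm i\tau|s|^2/2}a(s)\,ds=(2\pi\mathrm i/\tau)^{(k-1)/2}\big(a(0)+O(1/\tau)\big)$.
3. Near a critical point with positive definite Hessian, a smooth function equals its critical value plus $|s|^2/2$ in suitable coordinates. The critical point and the coordinates depend smoothly on any parameters.

Fix one point $u_i$ from Assumption 2 and drop its index. The shear
$$(s,t)\mapsto\big(s,\ t-h(s,z_0)+|s|^2/2\big)$$
preserves Lebesgue measure and does not change $\partial_zh$. In the new coordinates $h(s,z_0)=|s|^2/2$. Let $0\le\chi\le1$ be a smooth cutoff with sufficiently small support that equals 1 near the origin. For $\xi=\tau(\omega,1)\in\mathbb R^{k-1}\times\mathbb R$, put $g_\xi(u)=\chi(u)e^{\mathrm i\xi\cdot u}$.

**Lemma 5.** *There are $\rho,\tau_0>0$ such that, for $|z-z_0|\le\rho$ and $\xi$ in the convex set $\mathcal C=\{\tau\ge\tau_0,\ |\omega|\le\rho\}$,*
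$$\int g_\xi x_z\,du=\tau^{-(k+1)/2}a(z,\xi)\,e^{\mathrm iH(z,\xi)}.$$
*Here $|a|\ge c$, and each $z$-derivative of $a$ is bounded uniformly in $\xi$. The phase $H$ is real and satisfies $\nabla_\xi H=u^*(z,\omega)$ for a smooth function $u^*$ with*
$$\partial_zu^*(z_0,0)=\big(-\partial_z\nabla_sh(0,z_0),\ \partial_zh(0,z_0)\big).\tag{9}$$

*Proof.* After one integration by parts in $t$, the jump term of (1) contributes
$$\frac1{\mathrm i\tau}\int e^{\mathrm i\tau(\omega\cdot s+h(s,z))}\,b(s,z,\tau)\,ds,$$
where
$$b=(\chi w)\big(s,h(s,z),z\big)-\int_{-\infty}^0\partial_t(\chi w)\big(s,h(s,z)+t,z\big)e^{\mathrm i\tau t}\,dt.$$
All derivatives of $b$ in $(s,z)$ are bounded uniformly in $\tau$. A second integration by parts shows that the last integral is $O(1/\tau)$.

At $(z,\omega)=(z_0,0)$ the phase $\omega\cdot s+h(s,z)$ equals $|s|^2/2$. Let $s^*(z,\omega)$ be its critical point for nearby parameters, and put
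$$u^*=\big(s^*,h(s^*,z)\big),\qquad H=\xi\cdot u^*.$$
Change variables by Fact 3 and apply Fact 2. This gives the stated form, with $|a|\ge c$ for small $\rho$ and large $\tau_0$, because $w(0,z_0)\ne0$. Once $e^{\mathrm iH}$ is factored out, the remaining phase does not depend on $z$. Derivatives in $z$ therefore fall on the amplitude, and Fact 2 bounds them too.

The smooth term $v$ of (1) contributes $O(\tau^{-q})$ for every $q$, together with all its $z$-derivatives. It can be absorbed into $a$.

Finally, $\nabla_\xi H=u^*$ because $s^*$ is critical. Differentiating $\omega+\nabla_sh(s^*,z)=0$ in $z$, and using $\nabla_sh(0,z_0)=0$, gives (9). ∎

We restore the index $i$ and take common values of $\rho$ and $\tau_0$. For $\boldsymbol\xi=(\xi_1,\dots,\xi_m)\in\mathcal C^m$ define
$$F_{\boldsymbol\xi}(z)=\prod_{i=1}^m\tau_i^{(k+1)/2}\int g_{i,\xi_i}x_z\,du .$$

**Lemma 6.** *If $\rho$ is small and the integer $M$ is large, then for all finitely supported complex coefficients indexed by $\Xi=(\mathcal C\cap M\mathbb Z^k)^m$,*
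$$\mathbb E\Big|\sum c_{\boldsymbol\xi}F_{\boldsymbol\xi}(Z)\Big|^2\ge c\sum|c_{\boldsymbol\xi}|^2 .$$

*Proof.* By Lemma 5, $F_{\boldsymbol\xi}\overline{F_{\boldsymbol\xi'}}$ has an amplitude bounded in $C^\infty$. Its phase is $(\boldsymbol\xi-\boldsymbol\xi')\cdot\bar u(z)$, where $\bar u(z)\in\mathbb R^{mk}$ is the average of $(u_i^*(z,\omega_i))_{i\le m}$ along the segment from $\boldsymbol\xi'$ to $\boldsymbol\xi$.

The functions $\bar u$ are bounded in $C^\infty$. As $\rho\to0$, their Jacobians converge uniformly to the matrix with blocks (9), which has rank $mk$ by Assumption 2. For small $\rho$, the gradient of the phase therefore has norm at least $c|\boldsymbol\xi-\boldsymbol\xi'|$.

Choose a nonzero smooth $\zeta\ge0$, supported in $\{|z-z_0|<\rho\}$, such that the law of $Z$ dominates $\zeta\,dz$. Lemma 5 and Fact 1 give
$$\int\zeta|F_{\boldsymbol\xi}|^2\,dz\ge c,\qquad\Big|\int\zeta F_{\boldsymbol\xi}\overline{F_{\boldsymbol\xi'}}\,dz\Big|\le C|\boldsymbol\xi-\boldsymbol\xi'|^{-mk-1},$$
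with constants independent of $M$. In each row of this Gram matrix, the absolute values of the off-diagonal entries sum to at most $CM^{-mk-1}$. This is below $c/2$ for large $M$. ∎

*Proof of the lower bound in Theorem 1.* Let
$$\Xi_L=\{\boldsymbol\xi\in\Xi:\tau_1\cdots\tau_m\le2^L\}.$$
For large $L$ there are at least $cL^{m-1}$ integer vectors $(l_i)$ with sum $L-m$ and with every entry above a large constant. Each contributes at least $c2^{kL}$ points with $2^{l_i}\le\tau_i<2^{l_i+1}$. Hence $|\Xi_L|\ge cN_L$.

Apply (4) with $r=m$ and
$$g=\sum_{\boldsymbol\xi\in\Xi_L}c_{\boldsymbol\xi}\bigotimes_{i=1}^m\tau_i^{(k+1)/2}g_{i,\xi_i}.$$
The frequencies are integer vectors, so Parseval's identity gives $\|g\|^2\le C2^{(k+1)L}\sum|c_{\boldsymbol\xi}|^2$. The norms $\|x_z\|$ are bounded, so Lemma 6 gives $\|f\|^2_{L^2(G)}\ge c\sum|c_{\boldsymbol\xi}|^2$. We have found a subspace of the complexification of $\mathcal H$, of dimension at least $cN_L$, on which
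$$\|f\|_{L^2(G)}^2\ge c2^{-(k+1)L}\|f\|_{\mathcal H}^2 .$$
By the max–min principle, $\lambda_j\ge c2^{-(k+1)L}$ for $j\le cN_L$. Thus $\lambda_j\ge c\Lambda(j)$ for all $j$. The constant is uniform over $\epsilon$ in compact subsets of $(0,\infty)$. ∎

*Proof of Corollary 1.* Linearly independent analytic functions have a nonzero Wronskian at some point $s_0$, which we may take close to 0. On a short enough interval around $s_0$, no nontrivial combination of the functions $\partial_{z_a}h(\cdot,z_0)$ has $d$ zeros counted with multiplicity. Otherwise, Rolle's theorem and compactness of the unit sphere of coefficients would give a nontrivial combination vanishing to order $d$ at $s_0$.

Choose $m$ distinct points in that interval. Send a combination to its values and first derivatives at these points, and also to its value at one further point if $d$ is odd. This map from $\mathbb R^d$ to $\mathbb R^d$ is injective, hence onto. Its first $2m$ coordinates give the rank condition. ∎

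### Matérn Kernels and Pixelated Images

*Proof of Theorem 2.* Fix $\kappa$ strictly between $\nu$ and $d/k$. Put
$$p^*=\lfloor L/\kappa\rfloor,\qquad L_p=\lfloor L-\kappa p\rfloor,\qquad\mathcal F=\sum_{p\le p^*}\mathcal F_{p,L_p}.$$
We have $\mu((0,2^{-p}])\le C2^{-\nu p}$ and $\mathcal R(K_\epsilon,\mathcal F)\le1$. By Lemma 4 and linearity,
$$\dim\mathcal F\le C\sum_{p\le p^*}2^{dp}N_{L_p},\qquad\mathcal R(K^{(\nu)},\mathcal F)\le C\sum_{p\le p^*}2^{-\nu p}\eta_{L_p}+C2^{-\nu p^*}.$$

- If $\nu>d/k$, both sums are of the order of their first terms. The bounds are $CN_L$ and $C\eta_L$, so $T_J\le CJ\Lambda(J)$.
- If $\nu<d/k$, both sums are of the order of their last terms. The bounds are $C2^{dp^*}$ and $C2^{-\nu p^*}$, so $T_J\le CJ^{-\nu/d}$.

For the lower bounds, Ky Fan's principle and linearity give
$$T_J(K^{(\nu)})\ge\int T_J(K_\epsilon)\,d\mu(\epsilon).$$
By Theorem 1, the range $\epsilon\in[1/2,1]$ contributes at least $cJ\Lambda(J)$.

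Next, suppose that $Z$ is uniform on a small cube around $z_0$. The operator of $K_\epsilon$ then has trace 1 and norm at most $C\int_{\mathbb R^d} e^{-c|z|/4\epsilon}\,dz\le C\epsilon^d$. Hence $T_J(K_\epsilon)\ge1/2$ for $\epsilon\le cJ^{-1/d}$. The actual law of $Z$ dominates a multiple of this uniform law, so the max–min principle gives $T_J(K_\epsilon)\ge c$ for it in the same range. This range contributes at least $cJ^{-\nu/d}$. Lemma 1 completes the proof. ∎

*Proof of Theorem 3.* The map $\Pi$ is a contraction, so Lemma 2 holds for the images $\Pi x_z$, with the spaces $\Pi V_l$ and the same constant. Lemmas 3 and 4 use nothing else about the images. Thus the pixelated tail sums satisfy $T_J^D\le CJ\Lambda(J)$, uniformly in $D$.

By (5), the pixels that meet an edge have total measure at most $CD^{-1/k}$. On the other pixels, $x_z$ oscillates by at most $CD^{-1/k}$. With $\Phi(x)=K_\epsilon(x,\cdot)$, it follows that
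$$\|\Phi(x_z)-\Phi(\Pi x_z)\|^2\le\|x_z-\Pi x_z\|^2/(2\epsilon)\le CD^{-1/k}.$$
By (3) and the triangle inequality,
$$\sqrt{T_J^D}\ge\sqrt{T_J}-CD^{-1/(2k)}.$$
Theorem 1 gives $T_J\ge cJ\Lambda(J)\ge cJ^{-1/k}$. So $T_J^D\ge T_J/4$ for $J\le c'D$, and Lemma 1 applies. ∎

### Spectral Series Estimator

*Proof of Theorem 4(a).* Let $\Phi(x)=K_\epsilon(x,\cdot)$ and $\Sigma=\int\Phi\otimes\Phi\,dG$. Let $\widehat\Sigma$ be the empirical version of $\Sigma$, and put $\widehat\mu=n^{-1}\sum_a\Phi(x^F_a)$. Write $\lambda=r_n$ and $J_n=\lceil nr_n\rceil$, so that $\Lambda(J_n)\asymp\lambda$. By (8),
$$\mathcal N:=\operatorname{tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big)\le J_n+T_{J_n}/\lambda\le Cn\lambda .$$

Put $v_a=(\Sigma+\lambda)^{-1/2}\Phi(x_a^G)$ and $Y_a=v_a\otimes v_a-\mathbb E(v_a\otimes v_a)$, and let $\bar Y$ be the average of the $Y_a$. Then
$$\|Y_a\|\le1/\lambda,\qquad\|\mathbb EY_a^2\|\le1/\lambda,\qquad\operatorname{tr}\mathbb EY_a^2\le\mathcal N/\lambda.$$
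Expand the fourth power and use $\operatorname{tr}(Y_1Y_2Y_1Y_2)\le\operatorname{tr}(Y_1^2Y_2^2)$ to get
$$\mathbb E\operatorname{tr}\bar Y^4\le\frac{\mathcal N}{(n\lambda)^3}+\frac{3\mathcal N}{(n\lambda)^2}\longrightarrow0 .$$
So with probability tending to one $\|\bar Y\|\le1/2$, and on this event $\Sigma+\lambda\preceq2(\widehat\Sigma+\lambda)$.

The function $\widehat\psi_j$ is an eigenvector of $\widehat\Sigma$ with eigenvalue $\widehat\ell_j/n$ and squared RKHS norm $n/\widehat\ell_j$. Let $P$ project on the eigenspaces of $\widehat\Sigma$ with eigenvalue at least $\lambda$. Let $\widehat\Sigma^\dagger$ equal $\widehat\Sigma^{-1}$ on these eigenspaces and zero on their orthogonal complement. Before the positive part is taken, the estimator is $\widehat\Sigma^\dagger\widehat\mu$, and its error is
$$\widehat\Sigma^\dagger(\widehat\mu-\widehat\Sigma\beta)-(I-P)\beta .$$
We have $\|(\widehat\Sigma+\lambda)\widehat\Sigma^\dagger\|\le2$ and $\|(\widehat\Sigma+\lambda)(I-P)\|\le2\lambda$. Taking the positive part cannot increase the loss. On the event above, the loss is therefore at most
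$$16\big\|(\Sigma+\lambda)^{-1/2}(\widehat\mu-\widehat\Sigma\beta)\big\|_{\mathcal H}^2+4\lambda B^2 .$$
The averages $\widehat\mu$ and $\widehat\Sigma\beta$ are independent and have the same mean $\Sigma\beta$. Since $0\le\beta\le B$ on the support of $G$, the squared norm has expectation at most $(B+B^2)\mathcal N/n\le C\lambda$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 4(b).* The function $\beta_0=K_\epsilon(0,\cdot)/\int K_\epsilon(0,\cdot)\,dG$ is a density ratio in $\mathcal H$, and it is bounded below on the support of $G$. Suppose that $B\ge\|\beta_0\|_{\mathcal H}+1$.

The span of $\psi_1,\dots,\psi_{J_n+1}$ contains a $J_n$-dimensional space of functions with $G$-mean zero. In that space, consider the $L^2(G)$ ball of radius $a\sqrt{r_n}$. Theorem 1 gives $\lambda_{J_n+1}\ge cr_n$, so every $f$ in the ball satisfies $\|f\|_\infty\le\|f\|_{\mathcal H}\le Ca$. For small $a$, each $\beta_0+f$ is thus a density ratio that is uniformly bounded below and satisfies Assumption 3.

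By a volume argument, the ball contains $2^{J_n}$ points at mutual distance at least $a\sqrt{r_n}/2$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so between any two of the corresponding samples it is at most $Cna^2r_n\le Ca^2J_n$. By Fano's inequality, every test among them errs with probability at least
$$1-\frac{Ca^2J_n+\log2}{J_n\log2}$$
under some hypothesis. This exceeds $1/2$ for small $a$ and large $n$. An estimate with loss below $a^2r_n/16$ would identify the hypothesis, which proves the claim. ∎

### Polynomial Edges

For the family (2), $\|x_z\|^2=\int_0^1h(s,z)\,ds$ is affine in $z$.

*Proof of Theorem 5(a).* By density we may take $f$ smooth. Extend $f_1(z)=e^{\|x_z\|^2/4\epsilon}f(z)$ smoothly to $\mathbb R^d$, with $H^d$ norm at most $C\|f\|_{H^d}$.

Fix disjoint closed intervals $S_1,\dots,S_d\subset[0,1]$ of positive length. For $\mathbf s\in\prod_aS_a$, the affine map $z\mapsto\mathbf t=(h(s_a,z))_{a\le d}$ is invertible, with uniform bounds, by the Vandermonde formula. It sends $\mathcal Z$ into $[1/2,3/4]^d$. Let $f_{\mathbf s}(\mathbf t)$ be $f_1$ in these coordinates, multiplied by a fixed cutoff that is supported in $(0,1)^d$ and equals 1 on $[1/2,3/4]^d$. By the fundamental theorem of calculus, for $z\in\mathcal Z$,
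$$f_1(z)=\int_{[0,1]^d}\partial_1\cdots\partial_df_{\mathbf s}(\mathbf t)\prod_{a=1}^dx_z(s_a,t_a)\,d\mathbf t .$$
Averaging over $\mathbf s$ gives $f_1(z)=\int g\,x_z^{\otimes d}$ with $\|g\|\le C\|f\|_{H^d}$. Now apply (4). ∎

**Lemma 7.** $\langle f_R,\mathbf Kf_R\rangle\le CR^{-2d}$.

*Proof.* Put $\zeta_1=\zeta e^{-\|x_z\|^2/4\epsilon}$. The feature map gives
$$\langle f_R,\mathbf Kf_R\rangle=\sum_{r\ge0}\frac1{(2\epsilon)^rr!}\int_{U^r}\Big(\int_{\Omega(\mathbf u)}\zeta_1(z)\cos(Rz_d)\,dz\Big)^2d\mathbf u,$$
where $\Omega(\mathbf u)=\{z\in\mathbb R^d:h(s_i,z)\ge t_i\text{ for }i\le r\}$. Each face of this polyhedron, including the polyhedron itself, has at most $r$ facets.

Let $A$ be a face of positive dimension. Its direction space is the common kernel of at most $d-1$ of the functionals $v\mapsto\sum_av_as_i^{a-1}$. It therefore contains the coefficient vector $v$ of a monic polynomial of degree $d-1$ with all roots in $[0,1]$. This vector has $v_d=1$ and $|v|\le2^{d-1}$. For smooth $b$ supported in $\mathcal Z$, the divergence theorem gives
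$$\mathrm iR\int_Abe^{\mathrm iRz_d}=\sum_{A'}(v\cdot\mathbf n_{A'})\int_{A'}be^{\mathrm iRz_d}-\int_A(\partial_vb)\,e^{\mathrm iRz_d},$$
where $A'$ runs over the facets of $A$ and $\mathbf n_{A'}$ is the outward unit normal within $A$.

Each use of this identity gains a factor $C/R$, produces at most $r+1$ terms, and lowers the dimension by at most one. Starting from dimension $d$, we can use it $d$ times. The inner integral is therefore at most $C(r+1)^dR^{-d}$ in absolute value, and the series converges to at most $CR^{-2d}$. ∎

*Proof of Theorem 5(b).* Lemma 7 and part (a) give, respectively,
$$\sum_{j\le J}\langle f_R,\psi_j\rangle^2\le\frac{CR^{-2d}}{\lambda_J},\qquad\|f_R\|_{L^2(G)}^2-\sum_{j\le J}\langle f_R,\psi_j\rangle^2\le C\lambda_{J+1}R^{2d}.$$
Also, $\|f_R\|^2_{L^2(G)}$ tends to a positive limit. Capturing half of it therefore requires $\lambda_J\le CR^{-2d}$, and $\lambda_{J+1}\le cR^{-2d}$ is sufficient. By Corollary 1, both thresholds occur at $J\asymp R^{4d/3}(\log R)^{m-1}$. ∎
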